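\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\LARGE\bf Dimension-Free Existence Tests and Design of Target Output Controllers from One Random Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target output controller regulates $r$ linear functionals of the state by assigning the poles of a subsystem that contains them. For a plant with $n$ states and $m$ inputs, the known data-driven existence test assumes that the whole state is persistently excited. This takes at least $n+m$ steps and is impossible for some plants. This paper assumes instead that the initial state and the inputs have a joint probability density. For every linear plant, of unknown dimension and controllable or not, the same test is then correct with probability one after $m+r+1$ noise-free steps. More generally, $(m+1)(d-r+1)+d$ steps of input and target data almost surely decide whether a controller of order at most $d$ exists and, if so, yield one of minimum order. These lengths are optimal for the decision alone when the inputs are drawn in advance from a density. They are optimal among all adaptive experiments when the input-to-target transfer matrix must also be returned. For order $r$, bounded measurement noise, and a Gaussian initial state and validation inputs, $r$ more steps give a computable high-probability error certificate that does not involve $n$.
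\end{abstract}

\section{Introduction}

In a large network, the quantities that must be regulated are often few: the states of some nodes, or some averages of states \cite{gao}. They are called target outputs. The appeal of controlling only these outputs is that the effort may scale with the size of the task instead of the size of the network. When the network is unknown, one would like the amount of experimental data to scale in the same way.

Fernando and Darouach \cite{fd} introduced target output controllers, which place the poles of a subsystem containing the $r$ targets. They characterized existence by two rank conditions on the model, and a subspace form of these conditions appears in \cite{fernando}. Zhang, Xu, Darouach and Fernando \cite{zhang} converted them into two rank tests on input and target data. Their theorem assumes that the stacked input and \emph{full state} data have full row rank. With $n$ states and $m$ inputs, this requires at least $n+m$ steps, and the assumption concerns signals that the tests do not measure. For some uncontrollable plants, no single trajectory satisfies it. Their design of controllers of order greater than $r$ also needs recorded states.

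Several works weaken excitation requirements in related problems. The fundamental lemma \cite{willems} was extended to uncontrollable plants in \cite{yu}, with an excitation order that depends on the minimal polynomial of the state matrix. The informativity approach gives exact controllability tests from arbitrary state data \cite{informativity}, also under structural priors \cite{priors}. For input-output data, \cite{beyond} characterizes identifiability, and \cite{shortest} constructs the shortest identifying experiments and observes that random inputs attain their length. Both assume a minimal plant with known bounds on its lag and dimension. Almost sure identification from one random experiment, within a given linearly parameterized family, is studied in \cite{boulle}. These results presuppose a measured state or a valid model class. In our problem, the validity of a low-order model is what has to be decided.

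This paper shows that the existence of a target output controller can be decided from a record whose length does not depend on $n$. The price is that the initial state and the inputs are random with a joint density, and that the conclusions hold with probability one. There are three contributions.

First, for noise-free data, the tests of \cite{zhang} are correct for every plant after $m+r+1$ steps (Theorem~\ref{th:main}). Controllers of order at most $d$ can be detected and designed from
\begin{equation}\label{eq:Tstar}
T^*(d)=(m+1)(d-r+1)+d
\end{equation}
steps, without state data (Theorems~\ref{th:aug} and~\ref{th:design}). Second, with one step fewer, no procedure has a worst-case success probability above $1/2$ (Theorem~\ref{th:lower}). This holds for the decision alone if the inputs are drawn in advance from a density, and for all adaptive inputs if the transfer matrix must be returned too. Third, for order $r$, bounded noise and Gaussian randomization, $m+2r+1$ steps give an explicit error certificate that is again free of $n$ (Theorem~\ref{th:noise}).

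The main tool is a rank formula which says that the rank of a random data matrix, once it stops growing, never grows again. The idea is that of early termination in randomized algorithms for linear recurrences \cite{kaltofen,eberly}. We prove a version for controlled systems with arbitrary, possibly singular, dynamics. The subspace on which a single trajectory is informative is familiar from \cite{yu,ulusarslan}. The noise analysis borrows the estimation of a matrix norm from one random vector \cite{dixon}.

Section II recalls the model-based theory. Sections III and IV treat controllers of order $r$ and of higher order. Section V proves the lower bounds, and Section VI deals with noise. Examples and conclusions follow in Sections VII and VIII.

{\bf Notations.} The symbols $\rk M$, $\im M$, $M^\dagger$, $\|M\|$ and $\sigma_i(M)$ stand for the rank, column space, Moore--Penrose inverse, spectral norm and $i$th largest singular value of $M$. Blocks are placed side by side in $(M_1,M_2)$ and stacked in $\col(M_1,M_2)$.

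\section{Preliminaries}

The plant is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad z(t)=Fx(t),
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$ and target output $z(t)\in\R^r$, where $m,r\ge1$. Unless stated otherwise, $\rk F=r$. The matrices $A,B,F$ and the dimension $n$ are unknown. Put
\[
O_j(A,F)=\col(F,FA,\dots,FA^{j-1}),\qquad \nu=\rk O_n(A,F).
\]
Let $\cN=\ker O_n(A,F)$ be the unobservable subspace and $\cR=\im(B,AB,\dots,A^{n-1}B)$ the reachable subspace.

\begin{definition}[\cite{fd}]
Let $\bar F=\col(F,R)\in\R^{q\times n}$ have full row rank, where $R$ is absent if $q=r$. The law $u(t)=K\bar Fx(t)$ is a target output controller of order $q$ if $\bar F(A+BK\bar F)=N\bar F$ for a matrix $N$ whose eigenvalues can be assigned arbitrarily through $K$. It is called augmented if $q>r$.
\end{definition}

By \cite[Theorem 3]{fd}, such a controller exists for a given $\bar F$ if and only if
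\begin{equation}\label{eq:model}
\rk\col(\bar FA,\bar F)=q,\qquad
\rk(\lambda\bar F-\bar FA,\ \bar FB)=q\quad\forall\lambda\in\mathbb C.
\end{equation}
By the Popov--Belevitch--Hautus (PBH) test, this means that there are matrices $T_1,T_2$ with
\begin{equation}\label{eq:sub}
\bar FB=T_1,\qquad \bar FA=T_2\bar F,\qquad (T_2,T_1)\text{ controllable}.
\end{equation}
Then $N=T_2+T_1K$. The next lemma combines \cite[Theorem 5]{zhang} and \cite[Theorem 4]{fernando}; we include its short proof.

\begin{lemma}\label{lem:geo}
A target output controller of order at most $d$ exists if and only if $\nu\le d$ and $\cR+\cN=\R^n$. In that case the minimum order is $\nu$, and \eqref{eq:sub} holds for every $\bar F=\col(F,R)$ of full row rank with $\ker\bar F=\cN$.
\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:sub} says that $\ker\bar F$ is $A$-invariant and that $\bar F\cR=\R^q$, that is, $\cR+\ker\bar F=\R^n$. An $A$-invariant subspace of $\ker F$ lies in $\cN$. Hence \eqref{eq:sub} implies $q\ge\nu$ and $\cR+\cN=\R^n$. Conversely, if $\cR+\cN=\R^n$, then $\ker\bar F=\cN$ meets both requirements, with $q=\nu$.
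\end{IEEEproof}

\section{Dimension-free existence and design of controllers of order $r$}

\subsection{Random Experiments and Data Matrices}

An experiment of length $T$ records $u(0),\dots,u(T-1)$ and $z(0),\dots,z(T)$. The data are noise-free until Section VI. Write
\[
U_p=(u(0),\dots,u(T-1)),\quad Z_p=(z(0),\dots,z(T-1)),\quad Z_f=(z(1),\dots,z(T)),
\]
and let $X_p=(x(0),\dots,x(T-1))$, which is not recorded. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{zhang}}]\label{th:old}
Suppose that $\rk\col(U_p,X_p)=m+n$. Then a target output controller of order $r$ exists if and only if
\begin{align}
\rk\col(U_p,Z_p,Z_f)&=\rk\col(U_p,Z_p),\label{eq:t1}\\
\rk(\lambda Z_p-Z_f)&=\rk Z_p\quad\forall\lambda\in\mathbb C.\label{eq:t2}
\end{align}
\end{theorem}

We replace its hypothesis by one that does not involve $A$, $B$ or $F$.

\begin{assumption}[Random Experiment]\label{as:rand}
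The vector $\col(x(0),u(0),\dots,u(T-1))$ has a density with respect to Lebesgue measure.
\end{assumption}

The density need not be known, and its support may be an arbitrarily small ball. All probabilities refer to a fixed plant.

\begin{remark}\label{rem:pe}
Assumption~\ref{as:rand} does not imply the hypothesis of Theorem~\ref{th:old}, even for large $T$. Suppose that $\rk(\lambda I-A,B)\le n-2$ for some $\lambda$. The left kernel of this matrix then contains a nonzero row vector $v$ with $vx(0)=0$. Since $vx(t+1)=\lambda vx(t)$, we get $vX_p=0$. For such plants, Theorem~\ref{th:old} applies to no trajectory.
\end{remark}

Every state visited during the experiment lies in the random $A$-invariant subspace
\[
\cS=\cR+\spn\{A^tx(0):t\ge0\}.
\]
The next lemma shows that this is the only obstruction to the growth of a data rank.

\begin{lemma}[Rank Formula]\label{lem:rank}
Let $G$ be a fixed real matrix with $n+m$ columns. Under Assumption~\ref{as:rand}, almost surely,
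\begin{equation}\label{eq:rank}
\rk\big(G\col(X_p,U_p)\big)=\min\{T,\ \dim G(\cS\times\R^m)\}.
\end{equation}
In particular, if the columns of $G\col(X_p,U_p)$ are dependent, then they span $G(\cS\times\R^m)$.
\end{lemma}

\begin{IEEEproof}
For the purpose of the proof, continue the experiment with standard Gaussian inputs $u(T),u(T+1),\dots$, independent of each other and of the past. Put $\xi(t)=\col(x(t),u(t))$ and $g_t=G\xi(t)$.

\emph{Step 1: the rank cannot pause and then grow.} Regard the entries of $x(0),u(0),u(1),\dots$ as indeterminates. Then $g_t$ is a vector of polynomials. The substitution
\[
x(0)\mapsto Ax(0)+Bu(0),\qquad u(i)\mapsto u(i+1)\quad(i\ge0)
\]
is an endomorphism of the polynomial ring, not necessarily injective, and it sends $g_t$ to $g_{t+1}$. For $j\ge0$, let $\tau_j$ be the least $t\ge j$ such that $g_j,\dots,g_t$ are dependent over the field of rational functions. Dependence means that all minors of size $t-j+1$ vanish, and the substitution preserves this. Therefore
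\[
j\le\tau_j,\qquad \tau_{j+1}\le\tau_j+1 .
\]
An unbounded integer sequence that rises by at most one at each step takes every value from its first term upwards. So every $t\ge\tau_0$ equals some $\tau_j$. By minimality of $\tau_j$, the vector $g_t$ is then a combination of $g_j,\dots,g_{t-1}$, the empty combination being zero. By induction, all $g_t$ lie in the span of the independent vectors $g_0,\dots,g_{\tau_0-1}$. Over the field of rational functions we thus have
\begin{equation}\label{eq:generic}
\rk(g_0,\dots,g_{k-1})=\min\{k,\tau_0\}\quad\text{for all }k\ge1.
\end{equation}
Countably many minors are involved, and a nonzero polynomial is almost surely nonzero at a random vector with a density. Hence \eqref{eq:generic} holds almost surely for the realized vectors too. In particular, $\tau_0=\dim\spn\{g_t:t\ge0\}$.

\emph{Step 2: the span of the continued trajectory.} It remains to show that $\mathcal V=\spn\{\xi(t):t\ge0\}$ equals $\cS\times\R^m$ almost surely. We have
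\[
\xi(t+1)=A_e\xi(t)+B_eu(t+1),\qquad
A_e=\begin{pmatrix}A&B\\0&0\end{pmatrix},\quad
B_e=\begin{pmatrix}0\\I_m\end{pmatrix}.
\]
The reachable subspace of this pair is $\cR\times\R^m$. Let $\sum_{j=0}^{k}\chi_js^j$, with $k=n+m$, be the characteristic polynomial of $A_e$. The Cayley--Hamilton theorem gives
\[
\sum_{j=0}^{k}\chi_j\xi(t+j)=\sum_{i=1}^{k}\Gamma_iu(t+i),\qquad
\Gamma_i=\sum_{j=i}^{k}\chi_jA_e^{j-i}B_e .
\]
Since $\chi_k=1$, we have $\im(\Gamma_1,\dots,\Gamma_k)=\cR\times\R^m$. For $t=T,T+k,T+2k,\dots$, the right-hand sides are independent Gaussian vectors that are nondegenerate on this subspace. So $\mathcal V\supseteq\cR\times\R^m$ almost surely. Modulo $\cR\times\R^m$, the vector $\xi(t)$ equals $\col(A^tx(0),0)$. Hence $\mathcal V=\cS\times\R^m$.
\end{IEEEproof}

\subsection{Existence Test and Controller Design}

Lemma~\ref{lem:rank} describes the plant only on $\cS$. The next lemma passes from $\cS$ to the whole state space. It allows $F$ to have dependent rows, which will be needed in Section IV.

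\begin{lemma}\label{lem:core}
Let $F$ have any rank. Under Assumption~\ref{as:rand}, the following statements are almost surely equivalent:
\begin{itemize}
\item[(a)] conditions \eqref{eq:t1}--\eqref{eq:t2} hold and $\rk\col(U_p,Z_p)<T$;
\item[(b)] $\ker F=\cN$, $\cR+\cN=\R^n$ and $m+\rk F<T$.
\end{itemize}
When they hold, almost surely $\im\col(U_p,Z_p)=\R^m\times\im F$, and every solution of $Z_f=T_1U_p+T_2Z_p$ satisfies $FB=T_1$ and $FA=T_2F$.
\end{lemma}

\begin{IEEEproof}
Define $G$ by $G\col(x,u)=\col(u,Fx,FAx+FBu)$, so that $G\col(X_p,U_p)=\col(U_p,Z_p,Z_f)$. We discard the null event on which \eqref{eq:rank} fails. If $\cR+\cN\ne\R^n$, we also discard the null event $x(0)\in\cR+\cN$.

Under (b), $\ker F$ is $A$-invariant, so the rows of $FA$ are combinations of those of $F$. Thus each of (a) and (b) implies \eqref{eq:t1} and $\rk\col(U_p,Z_p)<T$, and we may assume these two facts. The columns of $\col(U_p,Z_p,Z_f)$ are then dependent, so they span $G(\cS\times\R^m)$. For any solution of $Z_f=T_1U_p+T_2Z_p$, it follows that
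\begin{equation}\label{eq:onS}
T_1=FB,\qquad T_2Fx=FAx\quad\forall x\in\cS,\qquad \im\col(U_p,Z_p)=\R^m\times F\cS.
\end{equation}
Hence $F\cS$ is $T_2$-invariant, it contains $\im T_1$, and $T_2^jT_1=FA^jB$ for all $j\ge0$. After complexification, the column space of $\lambda Z_p-Z_f$ is $(\lambda I-T_2)F\cS+\im T_1$, while that of $Z_p$ is $F\cS$. So \eqref{eq:t2} is the PBH test for the pair $(T_2,T_1)$ restricted to $F\cS$. The reachable subspace of this pair is $F\cR$. Consequently,
\begin{equation}\label{eq:pbh}
\eqref{eq:t2}\text{ holds}\iff F\cR=F\cS .
\end{equation}

(b)$\Rightarrow$(a): Here $F\cR=\im F$. Thus $F\cR=F\cS$, and \eqref{eq:pbh} gives \eqref{eq:t2}.

(a)$\Rightarrow$(b): By \eqref{eq:pbh}, $x(0)\in\cR+(\cS\cap\ker F)$. By \eqref{eq:onS}, $\cS\cap\ker F$ is $A$-invariant, so it lies in $\cN$. Thus $x(0)\in\cR+\cN$, which forces $\cR+\cN=\R^n$. The matrix $FA-T_2F$ vanishes on $\cR$ by \eqref{eq:onS}, and on $\cN$ by the definition of $\cN$. Therefore $FA=T_2F$, and so $\ker F=\cN$. Finally, $F\cS=\im F$, which gives $m+\rk F=\rk\col(U_p,Z_p)<T$. This also proves the last assertion.
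\end{IEEEproof}

\begin{theorem}[Dimension-Free Existence and Design]\label{th:main}
Let Assumption~\ref{as:rand} hold with $T\ge m+r+1$. Then, with probability one, a target output controller of order $r$ exists if and only if \eqref{eq:t1} and \eqref{eq:t2} hold. In that case
\[
(T_1,T_2)=Z_f\col(U_p,Z_p)^\dagger
\]
satisfies \eqref{eq:sub} with $\bar F=F$. For every $K$ and every initial state, the law $u(t)=Kz(t)$ then gives $z(t+1)=(T_2+T_1K)z(t)$.
\end{theorem}

\begin{IEEEproof}
Since $T>m+r$, the inequalities in (a) and (b) of Lemma~\ref{lem:core} are automatic. Moreover, $\ker F=\cN$ means $\nu=r$. The claims follow from Lemmas~\ref{lem:geo} and~\ref{lem:core}.
\end{IEEEproof}

\begin{remark}
In \cite{zhang}, each of \eqref{eq:t1} and \eqref{eq:t2} is equivalent to the corresponding condition in \eqref{eq:model}. Here only the conjunctions are equivalent. Take $A=\mathrm{diag}(0,0,\frac12,\frac12)$, $B=0$ and $F=(I_2,I_2)$. The first condition in \eqref{eq:model} fails and the second holds. Yet almost surely \eqref{eq:t1} holds, and \eqref{eq:t2} fails exactly at $\lambda=0$ and $\lambda=\frac12$. The example also shows that the stabilization test of \cite[Corollary 3]{zhang}, which checks only $|\lambda|\ge1$, is not valid under Assumption~\ref{as:rand} alone.
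\end{remark}

\begin{remark}
An exceptional set cannot be avoided. Given any plant, add a state with $h(t+1)=h(t)$ and add $h(t)$ to the first target. The new plant has no target output controller, but for $h(0)=0$ it reproduces every record of the old one. If $(A,B)$ is controllable with controllability index $k$, randomizing the inputs is enough: for any fixed $x(0)$ and inputs with a joint density, the record that starts at time $k$ satisfies Assumption~\ref{as:rand}.
\end{remark}

\section{Augmented controllers without state data}

Fix an integer $d\ge r$, the largest controller order that the designer accepts. It is not assumed to bound $n$ or $\nu$. Put $\ell=d-r+1$. For $t\ge\ell-1$, define the window
\[
w(t)=\col\big(u(t-\ell+1),\dots,u(t-1),\,z(t-\ell+1),\dots,z(t)\big)
\]
and the data matrices
\[
V_p=(u(\ell-1),\dots,u(T-1)),\quad W_p=(w(\ell-1),\dots,w(T-1)),\quad W_f=(w(\ell),\dots,w(T)).
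\]
For $d=r$, these are $U_p$, $Z_p$ and $Z_f$.

\begin{theorem}[Existence for Order at Most $d$]\label{th:aug}
Let Assumption~\ref{as:rand} hold with $T\ge T^*(d)=(m+1)\ell+d$. Then, with probability one, a target output controller of order at most $d$ exists if and only if
\begin{align}
\rk\col(V_p,W_p,W_f)&=\rk\col(V_p,W_p)\le m\ell+d,\label{eq:a1}\\
\rk(\lambda W_p-W_f)&=\rk W_p\quad\forall\lambda\in\mathbb C.\label{eq:a2}
\end{align}
In that case the minimum order is $\nu=\rk\col(V_p,W_p)-m\ell$.
\end{theorem}

\begin{IEEEproof}
The vector $\tilde x(t)=\col(x(t-\ell+1),u(t-\ell+1),\dots,u(t-1))$ is the state of a linear system
\begin{equation}\label{eq:lift}
\tilde x(t+1)=\tilde A\tilde x(t)+\tilde Bu(t),\qquad w(t)=\tilde F\tilde x(t).
\end{equation}
Here $\tilde F\col(x,v)=\col(v,O_\ell(A,F)x+Dv)$, where $D$ is a block Toeplitz matrix of Markov parameters. Therefore
\[
\ker\tilde F=\ker O_\ell(A,F)\times\{0\},\qquad \rk\tilde F=m(\ell-1)+\rk O_\ell(A,F).
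\]
Under zero input, $w$ vanishes identically exactly when $v=0$ and $x\in\cN$. So the unobservable subspace of \eqref{eq:lift} is $\cN\times\{0\}$. Its reachable subspace is $\cR\times\R^{m(\ell-1)}$, because the stored inputs are free and do not affect $x(t-\ell+1)$.

Started at time $\ell-1$, system \eqref{eq:lift} satisfies Assumption~\ref{as:rand} with length $M=T-\ell+1>m\ell+d$. Its data matrices are $V_p,W_p,W_f$. Statement (b) of Lemma~\ref{lem:core} becomes
\begin{equation}\label{eq:bl}
\ker O_\ell(A,F)=\cN,\qquad \cR+\cN=\R^n,\qquad m\ell+\nu<M,
\end{equation}
and when it holds, the lemma gives $\rk\col(V_p,W_p)=m\ell+\nu$.

If \eqref{eq:a1}--\eqref{eq:a2} hold, then so does statement (a), and hence \eqref{eq:bl}. The inequality in \eqref{eq:a1} gives $\nu\le d$, and Lemma~\ref{lem:geo} provides the controller.

Conversely, suppose that $\nu\le d$ and $\cR+\cN=\R^n$. The rank of $O_j(A,F)$ equals $r$ for $j=1$ and increases strictly until it reaches $\nu$. It therefore equals $\nu$ for $j=\ell$. So \eqref{eq:bl} holds, and Lemma~\ref{lem:core} yields \eqref{eq:a1}--\eqref{eq:a2}.
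\end{IEEEproof}

The matrix $R$ refers to state coordinates, which the data do not reveal. The signal $Rx(t)$ can nevertheless be computed from $w(t)$. Let $E=(0,I_r)$, so that $z(t)=Ew(t)$. When \eqref{eq:a1}--\eqref{eq:a2} hold, proceed as follows.
\begin{itemize}
\item[1.] Compute $(L_1,L_2)=W_f\col(V_p,W_p)^\dagger$, where $L_2$ is square.
\item[2.] Let $\Pi$ select a maximal independent set of rows of $O_\ell(L_2,E)W_p$, scanning from the top. Put $J=\Pi\,O_\ell(L_2,E)$.
\item[3.] Compute $(T_1,T_2)=JW_f\col(V_p,JW_p)^\dagger$, and choose $K$ to place the eigenvalues of $T_2+T_1K$.
\end{itemize}

\begin{theorem}[Minimum-Order Design]\label{th:design}
Under the assumptions of Theorem~\ref{th:aug}, the following holds with probability one whenever \eqref{eq:a1}--\eqref{eq:a2} are satisfied. The matrix $\bar F=\Pi\,O_\ell(A,F)$ has the form $\col(F,R)$, has $\nu$ independent rows, and satisfies \eqref{eq:sub} with the pair from step 3. Along every trajectory of \eqref{eq:sys}, $Jw(t)=\bar Fx(t)$ for $t\ge\ell-1$. Hence $u(t)=KJw(t)$ implements a target output controller of minimum order from time $\ell-1$ on.
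\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:core}, applied to \eqref{eq:lift}, gives
\[
\tilde F\tilde A=L_2\tilde F,\qquad \im\col(V_p,W_p)=\R^m\times\im\tilde F.
\]
Let $P$ be the matrix with $x(t)=P\tilde x(t)$. Then $P\tilde A=AP$, $P\tilde B=B$ and $FP=E\tilde F$. It follows that $EL_2^j\tilde F=FA^jP$ for all $j$, so
\[
O_\ell(L_2,E)\tilde F=O_\ell(A,F)P .
\]
This proves $Jw(t)=\bar Fx(t)$.

The subspace $\im P$ is $A$-invariant and contains $\im B$, so it contains $\cR$. Since $\cR+\cN=\R^n$, the matrices $O_\ell(L_2,E)W_p$ and $O_\ell(A,F)$ have the same column space. Their rows therefore obey the same linear relations. Thus $\Pi$ selects a row basis of $O_\ell(A,F)$ that begins with $F$, and $\ker\bar F=\cN$ by \eqref{eq:bl}. By Lemma~\ref{lem:geo}, some pair satisfies \eqref{eq:sub}, and this pair solves $JW_f=T_1V_p+T_2JW_p$. The column space of $\col(V_p,JW_p)$ is $\R^m\times\R^\nu$, so the solution is unique and is the one found in step 3.
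\end{IEEEproof}

\begin{remark}
The design in \cite[Theorem 6]{zhang} uses recorded states and needs $T\ge(m+1)L+n-1$, where $L$ bounds the observability index of $(A,F)$. The count $T^*(d)$ has the same shape as the identification lengths in \cite{shortest}. There the bounds on the order and the lag are prior knowledge, whereas here they are tested.
\end{remark}

\section{Optimality of the data length}

A \emph{procedure of length $T$} chooses each $u(t)$ as a measurable function of $z(0),\dots,z(t)$ and of a random seed. The seed is independent of the plant and of its initial state. After observing $z(T)$, the procedure answers whether a target output controller of order at most $d$ exists. If it answers yes, it may also return a transfer matrix. These outputs are measurable functions of the record and the seed.

Under \eqref{eq:sub}, we have $F(sI-A)^{-1}B=(I_r,0)(sI-T_2)^{-1}T_1$. So Section IV gives a procedure of length $T^*(d)$ that almost surely answers correctly and, if the answer is yes, returns this transfer matrix.

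\begin{theorem}[Lower Bound]\label{th:lower}
Let $T<T^*(d)$ and $p>1/2$, and let the initial state be standard Gaussian. No procedure of length $T$ accomplishes either of the following with probability at least $p$ for every plant of dimension $n=d+1$:
\begin{itemize}
\item[(1)] answering correctly and, if a controller of order at most $d$ exists, returning $F(sI-A)^{-1}B$;
\item[(2)] answering correctly, with an input sequence that is drawn in advance from a density.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By appending independent Gaussian inputs and ignoring the responses, we may take $T=T^*(d)-1$.

\emph{Step 1: a family of plants.} Consider the state $(x_1,\dots,x_d,h)$ and the target $z=\col(x_1,\dots,x_r)$. Write $y=x_r$, and let
\begin{align*}
x_i(t+1)&=x_{i+1}(t), &&1\le i<r,\\
x_{r+j}(t+1)&=x_{r+j+1}(t)+a_jy(t)+b_ju(t), &&0\le j<\ell,\\
h(t+1)&=h(t).
\end{align*}
Here $x_{d+1}$ abbreviates $\sum_{i<r}c_ix_i+\epsilon h$. The scalars $a_j,c_i$ and the rows $b_j\in\R^{1\times m}$ form a parameter $\alpha\in\R^{m\ell+d}$.

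For $\epsilon\ne0$ the plant is observable from $z$. Then $\nu=d+1$, and the correct answer is no.

For $\epsilon=0$ the state $h$ is decoupled, and the remaining $d$-dimensional system is observable from $x_1$. That system is controllable when $b_{\ell-1}\ne0$ and all other parameters vanish, and hence for almost every $\alpha$. For such $\alpha$, the correct answer is yes. The transfer matrix from $u$ to $x_1$ is
\[
\frac{\sum_{j<\ell}b_js^{\ell-1-j}}{s^d-\sum_{j<\ell}a_js^{d-1-j}-\sum_{i<r}c_is^{i-1}} .
\]
By minimality, no factor cancels in the controllable case. So distinct controllable parameters give distinct transfer matrices.

\emph{Step 2: the law of the record.} Draw $\alpha$ from the standard Gaussian law, independently of the initial state and the seed. Denote the resulting probability by $\mathbb P_\epsilon$. The only new entry of $z(t+1)$ is
\[
y(t+1)=\sum_{j=0}^{\min\{t,\ell-1\}}\big(a_jy(t-j)+b_ju(t-j)\big)+
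\begin{cases}
x_{r+t+1}(0), & t<\ell-1,\\
\sum_{i<r}c_ix_i(t-\ell+1)+\epsilon h, & t\ge\ell-1.
\end{cases}
\]
The vector $\omega=\col(x_{r+1}(0),\dots,x_d(0),\alpha)$ has $\ell-1+m\ell+d=T$ entries. With $Y=\col(y(1),\dots,y(T))$, the equations above read
\[
Y=\Psi\omega+\epsilon h\iota .
\]
The vector $\iota$ consists of $\ell-1$ zeros followed by ones. The matrix $\Psi$ is square, and its row for $y(t+1)$ is determined by the seed and $z(0),\dots,z(t)$.

Condition on the seed and on $z(0)$. Then $(\omega,h)$ is still standard Gaussian, and $\Psi$ is a function of $Y$. Each row of $\Psi$ is known before the corresponding output is observed. By induction on $t$, the law of $(\omega,h)$ given $y(1),\dots,y(t)$ is therefore the Gaussian law obtained by treating the first $t$ rows as fixed. While the rows are independent, each new output has a nondegenerate conditional Gaussian law. Multiplying these conditional densities shows that, on the set $\cD=\{\det\Psi\ne0\}$, the law of $Y$ has the density
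\[
f_\epsilon(Y)=\det(2\pi\Sigma_\epsilon)^{-1/2}\exp\big(-\tfrac12Y^\top\Sigma_\epsilon^{-1}Y\big),\qquad
\Sigma_\epsilon=\Psi\Psi^\top+\epsilon^2\iota\iota^\top .
\]
On $\cD$, we have $f_\epsilon\to f_0$ pointwise as $\epsilon\to0$. Suppose that the procedure has success probability at least $p$ for every plant. Fatou's lemma, applied over $Y$, $z(0)$ and the seed, gives
\begin{equation}\label{eq:fatou}
\mathbb P_0(\text{yes},\cD)\le\liminf_{\epsilon\downarrow0}\mathbb P_\epsilon(\text{yes})\le1-p .
\end{equation}

\emph{Step 3: success outside $\cD$ has probability zero under $\mathbb P_0$.} In case (1), take a record outside $\cD$. The conditional law of $\omega$ is a nondegenerate Gaussian law on the affine space $\{\omega:\Psi\omega=Y\}$, which has positive dimension. On this space $\alpha$ determines $\omega$, through the first $\ell-1$ equations. So the conditional law of $\alpha$ has no atoms. By Step 1, the returned transfer matrix matches at most one controllable $\alpha$, and it is almost surely wrong.

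In case (2), we show that $\mathbb P_0(\cD)=1$. The matrix $\Psi$ is block upper triangular, with leading block $I_{\ell-1}$. The other diagonal block has one row for each $t=\ell-1,\dots,T-1$. That row lists $y(t-j)$ and $u(t-j)$ for $j<\ell$, and $x_i(t-\ell+1)$ for $i<r$. These $m\ell+d$ numbers determine $x_1(t-\ell+1),\dots,x_d(t-\ell+1)$ successively. They are thus the image of $\col(\tilde x(t),u(t))$ under an invertible matrix, where $\tilde x$ is the lifted state \eqref{eq:lift} of the $d$-dimensional system. For each controllable $\alpha$ the lifted system is controllable, so Lemma~\ref{lem:rank} shows that the block is almost surely nonsingular.

In both cases $\mathbb P_0(\text{yes},\cD)\ge p$. Together with \eqref{eq:fatou}, this contradicts $p>1/2$.
\end{IEEEproof}

\section{Dimension-free certificates from noisy data}

The first condition in \eqref{eq:model} can be destroyed by arbitrarily small perturbations. With noisy data, we therefore certify that \eqref{eq:sub} holds up to a computable error. This section concerns order $r$. We normalize the targets so that $FF^\top=I_r$, as is the case when they are distinct state variables.

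\begin{assumption}\label{as:noise}
The measured target $\hat z(t)$ satisfies $\|\hat z(t)-z(t)\|\le\delta$. The state $x(0)$ is Gaussian, with any mean and with covariance at least $\sigma_0^2I$. The numbers $\delta\ge0$ and $\sigma_0>0$ are known. The length is $T=k+r+1$ for some $k\ge1$. The validation inputs $u(k),\dots,u(k+r)$ are independent standard Gaussian vectors, jointly independent of $(x(0),u(0),\dots,u(k-1),\hat z(0),\dots,\hat z(k))$.
\end{assumption}

Let $(T_1,T_2)$ be any estimate computed from $u(0),\dots,u(k-1)$ and $\hat z(0),\dots,\hat z(k)$. Fix $\beta\in(0,\frac12)$, and compute
\begin{gather*}
\rho_t=\|\hat z(t+1)-T_1u(t)-T_2\hat z(t)\|+(1+\|T_2\|)\delta,\qquad \eta=\rho_{T-1}/\beta,\\
\hat\cC=(T_1,T_2T_1,\dots,T_2^{r-1}T_1),\qquad \gamma=\sigma_r(\hat\cC),\qquad \kappa=\textstyle\sum_{j=0}^{r-1}\|T_2^j\| .
\end{gather*}
We \emph{accept} the estimate if $\kappa\eta<\gamma$. In that case, put
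\[
\mu=\frac{\eta}{\gamma-\kappa\eta},\qquad
\varepsilon=\mu+\frac{\rho_0+\eta\|u(0)\|+\mu(\|\hat z(0)\|+\delta)}{\beta\sigma_0}.
\]
None of these formulas involves $n$, $\|A\|$ or $\|B\|$.

\begin{theorem}[Certificate under Noise]\label{th:noise}
Let $FF^\top=I_r$, and let Assumption~\ref{as:noise} hold.
\begin{itemize}
\item[(1)] For every plant, with probability at least $1-2\beta$, either the estimate is rejected, or $(T_2,T_1)$ is controllable and
\begin{equation}\label{eq:cert}
\|FB-T_1\|\le\eta,\qquad \|FA-T_2F\|\le\varepsilon .
\end{equation}
\item[(2)] Suppose that a target output controller of order $r$ exists. Let $k=m+r$, so that $T=m+2r+1$. Let the first $k$ steps satisfy Assumption~\ref{as:rand}, and let $(T_1,T_2)$ be the least-squares fit to them. Then almost surely there are $\delta_0>0$ and $c<\infty$ such that, for $\delta\le\delta_0$, the estimate is accepted and $\eta,\varepsilon\le c\delta$. These constants depend only on $\beta$, $\sigma_0$ and the noise-free input and target record.
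\end{itemize}
\end{theorem}

\begin{IEEEproof}
(1) For a fixed matrix $Q$, a fixed vector $b$ and a standard Gaussian vector $g$,
\begin{equation}\label{eq:ball}
\mathbb P\big(\|b+Qg\|<\beta\|Q\|\big)\le\beta .
\end{equation}
This is trivial if $Q=0$. Otherwise, the component of $b+Qg$ along a leading left singular vector of $Q$ is Gaussian with standard deviation $\|Q\|$. Its density is at most $(\sqrt{2\pi}\|Q\|)^{-1}$, which gives \eqref{eq:ball}.

Put $\Delta_A=FA-T_2F$ and $\Delta_B=FB-T_1$. Since $\Delta_Ax(t)+\Delta_Bu(t)=z(t+1)-T_1u(t)-T_2z(t)$,
\begin{equation}\label{eq:res}
\|\Delta_Ax(t)+\Delta_Bu(t)\|\le\rho_t .
\end{equation}
Let $\cC=(B,AB,\dots,A^{r-1}B)$ and $Q=(Q_0,\dots,Q_r)=(\Delta_B,\Delta_A\cC)$. For $t=T-1$, the vector in \eqref{eq:res} equals
\[
\Delta_AA^rx(k)+Q\col(u(k+r),\dots,u(k)).
\]
The validation inputs are independent of $(\Delta_A,Q,x(k))$. Conditioning on this triple and using \eqref{eq:ball}, we obtain
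\begin{equation}\label{eq:E1}
\|Q\|\le\eta
\end{equation}
with probability at least $1-\beta$.

The matrix $\Delta_A$ depends on $x(0)$, so \eqref{eq:ball} cannot be applied to $\Delta_Ax(0)$. We use instead the deterministic matrices
\[
N_*=FA\cC(F\cC)^\dagger,\qquad \Delta_*=FA-N_*F.
\]
If $\Sigma$ is the covariance of $x(0)$, then $\|\Delta_*\Sigma^{1/2}\|\ge\sigma_0\|\Delta_*\|$. So \eqref{eq:ball} gives
\begin{equation}\label{eq:E2}
\beta\sigma_0\|\Delta_*\|\le\|\Delta_*x(0)\|
\end{equation}
with probability at least $1-\beta$.

Assume \eqref{eq:E1}, \eqref{eq:E2} and $\kappa\eta<\gamma$. Then $\|\Delta_B\|\le\eta$, and $(T_2,T_1)$ is controllable because $\gamma>0$. From $FB=T_1+Q_0$ and $FA^jB=T_2FA^{j-1}B+Q_j$, we get
\[
F\cC-\hat\cC=\sum_{j=0}^{r-1}T_2^j\,(0,\dots,0,Q_0,\dots,Q_{r-1-j}),
\]
where the $j$th term begins with $j$ zero blocks. Hence $\sigma_r(F\cC)\ge\gamma-\kappa\eta>0$, and $F\cC(F\cC)^\dagger=I_r$. Therefore
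\[
N_*-T_2=\Delta_A\cC(F\cC)^\dagger,\qquad \|N_*-T_2\|\le\mu .
\]
Since $\Delta_*=\Delta_A-(N_*-T_2)F$, inequality \eqref{eq:res} at $t=0$ yields
\[
\|\Delta_*x(0)\|\le\rho_0+\eta\|u(0)\|+\mu(\|\hat z(0)\|+\delta).
\]
Combining this with \eqref{eq:E2} and $\|\Delta_A\|\le\|\Delta_*\|+\mu$ proves \eqref{eq:cert}.

(2) Here $F\cS\supseteq F\cR=\R^r$. Apply Lemma~\ref{lem:rank} to the first $k=m+r$ steps, with $G\col(x,u)=\col(u,Fx)$. It shows that their noise-free square matrix $\col(U_p,Z_p)$ is almost surely nonsingular. Near the noise-free record, the least-squares fit is then a Lipschitz function of the measurements. At that record, it equals the controllable pair in \eqref{eq:sub}. Thus, uniformly over the noise, $\rho_0$ and $\rho_{T-1}$ are $O(\delta)$, $\kappa$ stays bounded, and $\gamma$ tends to a positive limit as $\delta\to0$. All constants are determined by the noise-free record, and the claim follows from the formulas for $\eta$ and $\varepsilon$.
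\end{IEEEproof}

\begin{remark}
When \eqref{eq:cert} holds for an accepted estimate, the plant $(A-F^\top\Delta_A,\,B-F^\top\Delta_B,\,F)$ satisfies \eqref{eq:sub} exactly. Its state and input matrices are within $\varepsilon$ and $\eta$ of the true ones. On the true plant, $u(t)=Kz(t)$ gives
\[
\|z(t+1)-(T_2+T_1K)z(t)\|\le\varepsilon\|x(t)\|+\eta\|Kz(t)\|
\]
at every state $x(t)\in\R^n$, including directions that the experiment never visited. This bounds the deviation from the assigned dynamics. It does not assert stability of the remaining states.
\end{remark}

\section{Numerical examples}

Consider a hub $x_0$ with $k\ge3$ leaves $x_1,\dots,x_k$, whose mean is $\bar x$:
\[
x_0(t+1)=\bar x(t)+u(t),\qquad x_i(t+1)=x_0(t)\quad(1\le i\le k).
\]
Here $n=k+1$ and $m=1$. All leaves agree after one step, so $\rk X_p\le3<n$, and Theorem~\ref{th:old} never applies. To allow checking by hand, we use integer data in place of a random draw: $x_0(0)=1$, $\bar x(0)=0$, and inputs $1,0,2,-1,0,1$. The computations are the same for every $k$.

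\emph{Case 1: a controller of order $r$.} Let $z=x_0+\bar x$. With $T=m+r+1=3$,
\[
U_p=(1,0,2),\qquad Z_p=(1,2,2),\qquad Z_f=(2,2,4).
\]
We have $Z_f=U_p+Z_p$, and $\lambda Z_p-Z_f$ never vanishes. So \eqref{eq:t1}--\eqref{eq:t2} hold, with $T_1=T_2=1$. The gain $K=-1$ brings the target to zero in one step.

\emph{Case 2: an augmented controller.} Let $z=\bar x$. The recorded targets are $0,1,1,1,3,0,3$. The first three steps give $\det\col(U_p,Z_p,Z_f)=-2$, so no controller of order one exists. For $d=2$ we have $T^*(2)=6$, $V_p=(0,2,-1,0,1)$, and
\[
W_p=\begin{pmatrix}1&0&2&-1&0\\0&1&1&1&3\\1&1&1&3&0\end{pmatrix},\qquad
W_f=\begin{pmatrix}0&2&-1&0&1\\1&1&1&3&0\\1&1&3&0&3\end{pmatrix}.
\]
Both ranks in \eqref{eq:a1} equal $4$, and the pencil in \eqref{eq:a2} has rank $3$ for all $\lambda$. Hence $\nu=2$. The design procedure returns
\[
J=\begin{pmatrix}0&0&1\\1&1&0\end{pmatrix},\qquad
T_1=\begin{pmatrix}0\\1\end{pmatrix},\qquad
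T_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The added target $u(t-1)+z(t-1)$ is the unmeasured hub state. The gain $K=(-\frac54,1)$ places both poles at $\frac12$, through the law $u(t)=-\frac54z(t)+z(t-1)+u(t-1)$.

\section{Conclusion}

When the initial state and the inputs have a joint density, $T^*(d)$ noise-free steps almost surely decide whether a target output controller of order at most $d$ exists, and they produce one of minimum order if it does. For $d=r$, the tests of \cite{zhang} thus need $m+r+1$ steps for every $n$, with no rank condition on the unmeasured state. These lengths are optimal in the two senses of Theorem~\ref{th:lower}. For order $r$ and Gaussian randomization, a certificate free of $n$ is also available under bounded measurement noise. We have not treated noisy data for augmented controllers, or the shortest length for the decision alone when the inputs use feedback or have no density.

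\end{document}
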